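# Sharp Step-Size Ratio Thresholds for Greedy-GQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy-GQ stabilizes Q-learning with linear function approximation by adding a correction term, which is learned with a second step-size $\beta=\eta\alpha$. This paper asks which constant ratios $\eta$ guarantee convergence. The answer depends on the Lipschitz constant $\kappa$ of the projected Bellman operator and the condition number $\chi$ of the feature covariance. If $\kappa\le 1/\sqrt2$, every ratio works. If $\kappa>1/\sqrt2$, the ratios that can fail fill out a window as $\chi\to\infty$. Its lower edge is an explicit function of $\kappa$, positive exactly when $\kappa<1$, and its upper edge is $(1+o(1))\kappa^2\chi$. Outside the window we prove an $\mathcal O(1/\sqrt T)$ bound under Markovian sampling, and an $\mathcal O(\log T/T)$ bound if $\kappa<1$. Inside the window we construct finite problems, with two actions, six features and a softmax policy, on which the gradient norm stays bounded away from zero. When $\kappa<1$, these problems have a unique stationary point and Q-learning converges to it. Thus the correction term can destroy convergence, and convergence is not monotone in the timescale separation.

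## I. Introduction

Q-learning with linear function approximation can diverge under off-policy training [1]. Greedy-GQ [2] addresses this with an auxiliary parameter, updated with step-size $\beta$, that corrects the update of the main parameter, whose step-size is $\alpha$. Wang, Zhou and Zou [3] showed that the ratio $\eta=\beta/\alpha$ need not tend to infinity. A sufficiently large constant ratio already gives the rate $\mathcal O(\log T/\sqrt T)$.

The ratio interpolates between two familiar methods. At $\eta=0$, with the auxiliary parameter started at zero, the algorithm is Q-learning. As $\eta\to\infty$ it becomes gradient descent on the mean squared projected Bellman error (MSPBE). When the projected Bellman operator is a contraction, both extremes converge to the same point. In policy evaluation, so does every ratio in between [4], [5]. It is natural to ask whether this remains true in control, and more generally which constant ratios are safe.

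We show that it remains true for all contraction factors up to $1/\sqrt2$, and for no larger factor. Beyond this threshold the unsafe ratios fill out a window, and we locate both of its edges.

### A. Main Challenges and Contributions

We first prove convergence on both sides of the window (Theorem 1). For small ratios, the auxiliary parameter does not track its ideal value, so a tracking error analysis is unavailable. We use a frequency-domain argument, which produces the lower edge $\eta_-(\kappa)$. For large ratios, we use an exact dissipation identity. For softmax policies it reduces the required ratio from order $\lambda^{-2}$ in [3] to order $\lambda^{-1}$, where $\lambda$ is the smallest eigenvalue of the feature covariance. It also removes the dependence of the ratio on the temperature.

Our main contribution is that both conditions are sharp (Theorem 2). Local instability cannot prove this: for a contraction, the linearization at the solution is stable for every ratio. We instead construct a self-sustained oscillation away from the solution. We then realize it in a finite Markov decision process (MDP), while controlling the Lipschitz constant on the whole parameter space.

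### B. Related Work

**Greedy-GQ.** Finite-time bounds were obtained with a diverging ratio in [6], with mini-batches in [7], with variance reduction in [8], and with single samples and a constant ratio in [3]. These works give sufficient conditions on the step-sizes. We know of no earlier matching necessary condition.

**Linear methods.** For TDC, the policy evaluation counterpart of Greedy-GQ, Maei [4] proved convergence when $\eta>\max\{0,-\lambda_{\min}(C^{-1}(A+A^\top)/2)\}$, where $A$ is the TD matrix; see also [5], [9]. For a contraction this condition is simply $\eta>0$. Ghiassian et al. [5] observed that TDC often performs best with very small ratios. Convergence of linear Q-learning under contraction-type conditions goes back at least to [10].

**Descent-ascent methods.** Step-size ratios for gradient descent-ascent were studied in [11], [12]. Closest to our negative result, Ha [13] used a limit cycle to show that a ratio quadratic in the condition number is necessary in nonconvex–Polyak–Łojasiewicz (PL) games, and Mourrat [14] found cycling under a two-sided PL condition. Greedy-GQ is not a descent-ascent method, and those examples do not arise from MDPs. They also do not exhibit a contraction threshold or a lower edge.

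**Techniques.** Our use of robust control follows the spirit of [15], and our treatment of Markovian noise is the Poisson equation method [16]. The approximation step adapts the arguments of Cybenko [17] and Ito [18]. One part of our oscillator is an overdamped version of the Lorenz waterwheel [19].

## II. Preliminaries

### A. Markov Decision Process and Linear Function Approximation

We consider a finite MDP $(\mathcal S,\mathcal A,\mathsf P,r,\gamma)$ with a behavior policy $\pi_b$ and stationary distribution $\mu$. The observations $O_t=(s_t,a_t,s_t')$ either follow one trajectory, so that $s_t'=s_{t+1}$, or are i.i.d. from the stationary law. All results hold in both settings.

Given features $\phi_{s,a}\in\mathbb R^N$, let $Q_\theta(s,a)=\phi_{s,a}^\top\theta$, $C=\mathbb E_\mu[\phi\phi^\top]$ and $\|\theta\|_C^2=\theta^\top C\theta$. For a target policy $\pi_\theta$, let $\bar V_s(\theta)=\sum_a\pi_\theta(a|s)Q_\theta(s,a)$ and $\hat\phi_s=\nabla\bar V_s$. The main example is the softmax policy $\pi_\theta(a|s)\propto e^{\sigma Q_\theta(s,a)}$ with $\sigma>0$.

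In parameter space, the projected Bellman operator and the MSPBE are
$$\mathcal T(\theta)=C^{-1}\mathbb E_\mu\big[(r+\gamma\bar V_{S'}(\theta))\phi_{S,A}\big],\qquad J(\theta)=\|\mathcal T(\theta)-\theta\|_C^2 .$$
The Jacobian of $\mathcal T$ is $M(\theta)=\gamma C^{-1}\mathbb E_\mu[\phi_{S,A}\hat\phi_{S'}(\theta)^\top]$.

### B. Greedy-GQ Algorithm

Write $\phi_t=\phi_{s_t,a_t}$ and $\delta_t=r_t+\gamma\bar V_{s_t'}(\theta_t)-\phi_t^\top\theta_t$. Greedy-GQ with ratio $\eta$ is
$$\begin{aligned}\theta_{t+1}&=\theta_t+\alpha_t\big(\delta_t\phi_t-\gamma(\omega_t^\top\phi_t)\hat\phi_{s_t'}(\theta_t)\big),\\ \omega_{t+1}&=\omega_t+\eta\alpha_t(\delta_t-\phi_t^\top\omega_t)\phi_t .\end{aligned}\tag{1}$$
We use no projection. As in [3], $W$ denotes an independent uniform index in $\{0,\dots,T-1\}$. By Q-learning we mean (1) with $\omega_t\equiv0$.

The mean dynamics of (1) are
$$\dot\theta=C(\mathcal T(\theta)-\theta)-M(\theta)^\top C\omega,\qquad \dot\omega=\eta C(\mathcal T(\theta)-\theta-\omega).\tag{2}$$
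Let $S$ be a positive multiple of $C^{1/2}$. After renaming $(S\theta,S\omega)$ as $(\theta,\omega)$, (2) becomes
$$\dot\theta=\Lambda\big(F(\theta)-\theta-\nabla F(\theta)^\top\omega\big),\qquad \dot\omega=\eta\Lambda\big(F(\theta)-\theta-\omega\big),\tag{3}$$
where $\Lambda=C$ and $F(\theta)=S\mathcal T(S^{-1}\theta)$. The Euclidean Lipschitz constant of $F$ equals that of $\mathcal T$ in $\|\cdot\|_C$.

## III. Finite-Time Error Bound Outside the Window

### A. Technical Assumptions

**Assumption 1 (Features).** $\|\phi_{s,a}\|\le1$, and $C$ has smallest eigenvalue $\lambda>0$ and condition number at most $\chi$.

**Assumption 2 (Smooth policy).** $\pi_\theta(a|s)$ is infinitely differentiable in $\theta$.

**Assumption 3 (Ergodicity).** The state chain under $\pi_b$ is irreducible and aperiodic.

**Assumption 4 (Lipschitz operator).** $\mathcal T$ is $\kappa$-Lipschitz in $\|\cdot\|_C$ for some $\kappa>0$, and $J$ has bounded sublevel sets.

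The sublevel condition replaces the projection used in [3]. It is automatic if $\kappa<1$. In that case $\mathcal T$ has a unique fixed point $\theta^*$. Since $\nabla J=-2(I-M)^\top C(\mathcal T(\theta)-\theta)$ and $\|C^{1/2}MC^{-1/2}\|\le\kappa$, we also have
$$J(\theta)\ge(1-\kappa)^2\|\theta-\theta^*\|_C^2,\qquad \|\nabla J(\theta)\|^2\ge4\lambda(1-\kappa)^2J(\theta).\tag{4}$$

### B. Finite-time Error Bound and Convergence Rate

For $1/\sqrt2<\kappa<1$, define
$$\eta_-(\kappa)=\min_{1<u\le\kappa^2/(1-\kappa^2)}\ \frac{\kappa^2-\sqrt{\kappa^2-(1-\kappa^2)u}}{\sqrt{u(u-1)}}\;>0 .\tag{5}$$
Set $\eta_-(\kappa)=\infty$ for $\kappa\le1/\sqrt2$ and $\eta_-(\kappa)=0$ for $\kappa\ge1$. For example, $\eta_-(0.71)\approx3.8$, $\eta_-(0.75)\approx0.75$ and $\eta_-(0.9)\approx0.095$.

**Theorem 1.** *Under Assumptions 1–4, suppose that either*

*(a) $0<\eta<\eta_-(\kappa)$, or*

*(b) $\eta>\sup_\theta\|M(\theta)-\frac12I\|^2$, which holds whenever $\eta>(\kappa\sqrt\chi+\frac12)^2$.*

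*For every initialization there are constants $c,K>0$ with the following property. For all $T\ge1$ and all constant step-sizes $\alpha\le c$, there is an event $\mathcal E$ of probability at least $1-Te^{-c/\alpha}$ such that*
$$\mathbb E\big[\|\nabla J(\theta_W)\|^2\mathbf 1_{\mathcal E}\big]\le K\Big(\frac1{\alpha T}+\alpha\Big).\tag{6}$$
*If $\kappa<1$, then also*
$$\mathbb E\big[\|\theta_T-\theta^*\|^2\mathbf 1_{\mathcal E}\big]\le K\big(e^{-c\alpha T}+\alpha\big).\tag{7}$$

The proof is in Appendix A. The constants depend on the problem, on $\eta$ and on the initialization. Taking $\alpha=T^{-1/2}$ in (6) gives $\mathcal O(1/\sqrt T)$, and taking $\alpha=\log T/(cT)$ in (7) gives $\mathcal O(\log T/T)$. In both cases $\mathbb P(\mathcal E^c)$ decays faster than any power of $T$.

**Corollary 1.** *For the softmax policy with any $\sigma>0$, condition (b) holds if*
$$\eta>\Big(\frac{\gamma(1+2\log|\mathcal A|)}{\sqrt\lambda}+\frac12\Big)^2 .$$

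For comparison, the step-size condition in the proof of [3, Theorem 1] requires
$$\eta>8\gamma(1+2\sigma R|\mathcal A|)(1+\gamma+2\gamma\sigma R|\mathcal A|)/\lambda^2,$$
where $R$ is the projection radius.

**Remark 1.** If $\kappa<1$, Q-learning also satisfies (7). Its mean dynamics give $\dot V\le-2\lambda(1-\kappa)V$ for $V=\|\theta-\theta^*\|^2$, so Lemma 1 in Appendix A applies.

## IV. Non-Convergence Inside the Window

### A. Lower Bound

**Theorem 2.** *Fix $\gamma\in(0,1)$, $\sigma>0$, $\kappa>1/\sqrt2$ and $\Delta\in(0,\kappa^2)$. There are $\chi_0,c_0>0$ such that the following holds whenever $\chi\ge\chi_0$ and*
$$\eta_-(\kappa)+\Delta\le\eta\le(\kappa^2-\Delta)\chi .$$
*There is a finite MDP with two actions, six features, rewards in $[-1,1]$, a fully supported behavior policy and the softmax target policy, which satisfies Assumptions 1–4. For each initialization in a nonempty open set, there is $c>0$ such that*
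$$\mathbb P\Big(\min_{t\le T}\|\nabla J(\theta_t)\|\ge c_0\Big)\ge1-\sum_{t<T}e^{-c/\alpha_t}\tag{8}$$
*for all $T$ and all deterministic non-increasing step-sizes $0<\alpha_t\le c$.*

The proof is in Appendix B. With $\alpha=T^{-1/2}$, the probability in (8) tends to one. With $\alpha_t=(t+t_0)^{-a}$, $0<a\le1$ and $t_0$ large, the gradient norm stays above $c_0$ forever with probability close to one.

Call $\eta$ *safe* for $(\kappa,\chi)$ if the choice $\alpha=T^{-1/2}$ gives $\nabla J(\theta_W)\to0$ in probability, for every problem satisfying Assumptions 1–4 and every initialization. Let $\mathcal U(\kappa,\chi)$ be the set of positive ratios that are not safe. The two theorems give the following.

**Corollary 2.** *If $\kappa\le1/\sqrt2$, then $\mathcal U(\kappa,\chi)$ is empty for every $\chi$. If $\kappa>1/\sqrt2$, then for every $\Delta\in(0,\kappa^2)$ and all sufficiently large $\chi$,*
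$$\big[\eta_-(\kappa)+\Delta,\ (\kappa^2-\Delta)\chi\big]\subseteq\mathcal U(\kappa,\chi)\subseteq\big[\eta_-(\kappa),\ (\kappa\sqrt\chi+\tfrac12)^2\big].$$

### B. Discussion on Technical Challenges

The following heuristic explains the constant $1/\sqrt2$. In (3), the residual $F(\theta)-\theta$ of a contraction makes an angle of at most $\arcsin\kappa$ with the direction to the fixed point. When $\omega$ equals the residual, the correction turns it by at most another $\arcsin\kappa$. Circling the fixed point requires a total angle of $\pi/2$, hence $\kappa\ge1/\sqrt2$. Formula (5) accounts for the lag of $\omega$ at a finite ratio.

The difficulty is that the two angles cannot be chosen independently, because $\nabla F$ is the derivative of $F$. We separate them by adding a fine ripple to a linear map. The ripple changes the derivative substantially and the value very little. It must travel with the iterate, so we tie its position to a small oscillator in two further blocks of coordinates. The oscillator is driven by the lag of $\omega$ along the weakest features, and it runs whenever $\eta\le(\kappa^2-\Delta)\chi$. This gives the upper edge.

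## V. Discussion

On a problem from Theorem 2 with $\kappa<1$, the MSPBE satisfies the PL inequality (4) and Q-learning converges. By Theorem 1, Greedy-GQ also converges for all sufficiently small and all sufficiently large ratios. It nevertheless fails at an intermediate ratio.

For fixed $\gamma,\sigma,\kappa,\Delta$, the proof uses finitely many MDPs and only rescales their features. For large $\eta$ it produces $\lambda=\Theta(1/\eta)$, so the order $1/\lambda$ in Corollary 1 is optimal.

Fixed batch sizes do not move the window. Lemma 1 is unchanged if $O_t$ is a block of samples and an $\mathcal O(\alpha_t^2)$ term is added to the update. Both theorems therefore extend to the unprojected mini-batch [7] and nested-loop [3] variants, with $\eta$ equal to $\beta/\alpha$ times the number of $\omega$-updates per $\theta$-update.

These are worst-case results. The examples use a strongly skewed behavior policy and a particular open set of initializations, with $\omega_0\ne0$. We do not estimate $\chi_0$ or the number of states. We also do not determine the exact window at finite $\chi$, or treat the non-smooth greedy policy.

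## VI. Conclusion

We characterized the constant step-size ratios that guarantee convergence of Greedy-GQ, sharply in the limit of ill-conditioned features. No timescale separation is needed up to contraction factor $1/\sqrt2$. Beyond it, the ratio must lie below $\eta_-(\kappa)$ or above approximately $\kappa^2\chi$.

## References

[1] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[2] H. R. Maei, C. Szepesvári, S. Bhatnagar and R. S. Sutton, "Toward off-policy learning control with function approximation," *ICML*, 2010.

[3] Y. Wang, Y. Zhou and S. Zou, "Finite-time error bounds for Greedy-GQ," arXiv:2209.02555, 2022.

[4] H. R. Maei, *Gradient Temporal-Difference Learning Algorithms*, Ph.D. thesis, University of Alberta, 2011.

[5] S. Ghiassian, A. Patterson, S. Garg, D. Gupta, A. White and M. White, "Gradient temporal-difference learning with regularized corrections," *ICML*, 2020.

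[6] Y. Wang and S. Zou, "Finite-sample analysis of Greedy-GQ with linear function approximation under Markovian noise," *UAI*, 2020.

[7] T. Xu and Y. Liang, "Sample complexity bounds for two timescale value-based reinforcement learning algorithms," *AISTATS*, 2021.

[8] S. Ma, Z. Chen, Y. Zhou and S. Zou, "Greedy-GQ with variance reduction: Finite-time analysis and improved complexity," *ICLR*, 2021.

[9] H.-D. Lim and D. Lee, "Backstepping temporal difference learning," *ICLR*, 2023.

[10] F. S. Melo, S. P. Meyn and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," *ICML*, 2008.

[11] T. Lin, C. Jin and M. I. Jordan, "On gradient descent ascent for nonconvex-concave minimax problems," *ICML*, 2020.

[12] H. Li, F. Farnia, S. Das and A. Jadbabaie, "On convergence of gradient descent ascent: A tight local analysis," *ICML*, 2022.

[13] J. Ha, "Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games," arXiv:2610.07814, 2026.

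[14] J.-C. Mourrat, "PL conditions do not guarantee convergence of gradient descent-ascent dynamics," arXiv:2602.16517, 2026.

[15] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[16] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[17] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, 1989.

[18] Y. Ito, "Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory," *Neural Networks*, 1991.

[19] S. H. Strogatz, *Nonlinear Dynamics and Chaos*, Addison-Wesley, 1994.

[20] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, 1994.

[21] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, 1971.

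## Appendix A. Analysis Outside the Window

Write (1) as $X_{t+1}=X_t+\alpha_tH(X_t,O_t)$, where $X=(\theta,\omega)$. Let $\dot V$ denote the derivative of a function $V$ along the mean dynamics. A *trapping region* is a compact set
$$\mathcal K=\{X\in\mathcal D:V_j(X)\le1\text{ for all }j\},$$
where $\mathcal D$ is open, the finitely many $V_j$ are smooth on $\mathcal D$, and $\dot V_j<0$ on $\mathcal K\cap\{V_j=1\}$. A point is *inner* if all $V_j<1$ there.

**Lemma 1** (proof in Section A-A). *Let $X_0$ be an inner point of a trapping region $\mathcal K$, let $\vartheta=\inf\{t:X_t\notin\mathcal K\}$, and let $V\ge0$ be smooth. There are $c,K>0$ such that, for deterministic non-increasing $0<\alpha_t\le c$:*

1. *$\mathbb P(\vartheta\le T)\le\sum_{t<T}e^{-c/\alpha_t}$.*
2. *If $\alpha_t\equiv\alpha$, then $\mathbb E\sum_{t<T\wedge\vartheta}(-\dot V(X_t))\le K(1/\alpha+\alpha T)$.*
3. *If also $\dot V\le-c'V$ on $\mathcal K$ for some $c'>0$, then $\mathbb E[V(X_T)\mathbf 1_{\vartheta>T}]\le K(e^{-c\alpha T}+\alpha)$, where $c,K$ may depend on $c'$.*

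For large ratios we add the squared tracking error to $J$, as is usual in two timescale analysis. Its derivative can be computed exactly.

**Lemma 2.** *Let $z=\omega-(\mathcal T(\theta)-\theta)$, $V=J+\|z\|_C^2$, $g=-\nabla J/2$ and $u=Cz$. Along (2),*
$$\tfrac12\dot V=-\|g-\tfrac12u\|^2-\eta\|u\|^2+\|(M-\tfrac12I)^\top u\|^2 .$$

*Proof.* By (2), $\dot\theta=g-M^\top u$ and $\dot z=-\eta u+(I-M)\dot\theta$. Hence
$$\tfrac12\dot V=-\langle g-(I-M)^\top u,\ g-M^\top u\rangle-\eta\|u\|^2 .$$
The two vectors in the inner product are $(g-\frac12u)\pm(M-\frac12I)^\top u$. ∎

**Lemma 3** (proof in Section A-B). *If $0<\eta<\eta_-(\kappa)$, there is a positive definite quadratic form $V$ in $(\theta-\theta^*,\omega)$ with $\dot V\le-c'V$ for some $c'>0$.*

*Proof of Theorem 1.* In case (a), take $V$ from Lemma 3. Every sublevel set at a positive level is a trapping region. Also $\|\nabla J\|^2=\mathcal O(\|\theta-\theta^*\|^2)=\mathcal O(-\dot V)$.

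In case (b), take $V$ from Lemma 2. Then $-\dot V\ge c'(\|g\|^2+\|u\|^2)$ for some $c'>0$. By Sard's theorem, there is a level above $V(X_0)$ that is not a critical value of $J$. On this level $\dot V<0$, so the corresponding sublevel set of $V$, which is compact, is a trapping region. If $\kappa<1$, then (4) gives $\|\theta-\theta^*\|^2=\mathcal O(V)$ and $V=\mathcal O(-\dot V)$.

In both cases, Lemma 1 with $\mathcal E=\{\vartheta>T\}$ gives (6), and gives (7) when $\kappa<1$. Finally, $\|C^{1/2}MC^{-1/2}\|\le\kappa$ implies $\|M\|\le\kappa\sqrt\chi$, which proves the last claim in (b). ∎

*Proof of Corollary 1.* Let $\mathcal H$ be the entropy of $\pi_\theta(\cdot|s)$. Differentiation gives
$$\hat\phi_s=\sum_a\pi_\theta(a|s)\big(1+\log\pi_\theta(a|s)+\mathcal H\big)\phi_{s,a},$$
so $\|\hat\phi_s\|\le1+2\log|\mathcal A|$. For a unit vector $u$, we have $\mathbb E_\mu|u^\top C^{-1}\phi|\le(u^\top C^{-1}u)^{1/2}\le\lambda^{-1/2}$. Hence $\|M\|\le\gamma(1+2\log|\mathcal A|)/\sqrt\lambda$. ∎

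### A. Proof of Lemma 1

Fix a compact neighborhood of $\mathcal K$ in $\mathcal D$. For small $c$ it contains every step taken from $\mathcal K$.

Let $g(X,o)=\langle\nabla V(X),H(X,o)\rangle-\dot V(X)$, which has stationary mean zero. The chain $O_t$ is finite and ergodic; call its kernel $P$. Then $\hat g=\sum_{k\ge0}P^kg$ solves $\hat g-P\hat g=g$. It is bounded and Lipschitz in $X$ on the neighborhood. Add a constant so that $\hat g\ge0$ there.

Set $S_t=V(X_t)+\alpha_t\hat g(X_t,O_t)$, so that $0\le S_t-V(X_t)\le\mathcal O(\alpha_t)$ for $t\le\vartheta$. For $t<\vartheta$, Taylor expansion and $\alpha_{t+1}\le\alpha_t$ give
$$S_{t+1}-S_t\le\alpha_t\dot V(X_t)+\alpha_tD_{t+1}+\mathcal O(\alpha_t^2),\tag{9}$$
where $D_{t+1}=\hat g(X_t,O_{t+1})-P\hat g(X_t,O_t)$. Set $D_{t+1}=0$ for $t\ge\vartheta$. These are martingale differences, bounded by a constant $B$.

Summing (9) and taking expectations proves part 2. Under the hypothesis of part 3, (9) and $S_{t+1}\ge0$ give
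$$\mathbb E[S_{t+1}\mathbf 1_{\vartheta>t+1}]\le(1-c'\alpha)\,\mathbb E[S_t\mathbf 1_{\vartheta>t}]+\mathcal O(\alpha^2),$$
and iterating proves part 3.

For part 1, compactness gives $a>0$ such that, for every $j$, $V_j(X_0)\le1-a$ and $\dot V_j\le-a$ on $\mathcal K\cap\{V_j\ge1-a\}$. If $\vartheta\le T$, then $V_j(X_\vartheta)>1$ for some $j$. Let $s<\vartheta$ be the last time with $V_j(X_s)\le1-a$. For small $c$, summing (9) for $V_j$ yields
$$\sum_{t=s}^{\vartheta-1}\alpha_tD_{t+1}\ge\frac a2\Big(1+\sum_{t=s}^{\vartheta-1}\alpha_t\Big).\tag{10}$$

Now fix $s$ and $j$, and let $v=a/(B^2\alpha_s)$. By Hoeffding's lemma,
$$\exp\sum_{t=s}^{k-1}\big(v\alpha_tD_{t+1}-\tfrac12v^2B^2\alpha_t^2\big),\qquad k\ge s,$$
is a supermartingale starting at one. Under (10) it reaches $e^{va/2}$. By the maximal inequality, this has probability at most $e^{-a^2/(2B^2\alpha_s)}$. Sum over $s$ and $j$, and decrease $c$ to absorb the number of indices $j$. ∎

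### B. Proof of Lemma 3

For $0<\kappa<1$ and $\tau\ge0$, define
$$p=p(\nu)=\sqrt{1+\tau^2\nu^2},\qquad\psi(\nu)=(1-\kappa^2)p^2+(p\nu-\kappa^2)^2-\kappa^2 .$$
The following lemma is used for both theorems.

**Lemma 4.** *If $\tau=1/\eta$ with $0<\eta<\eta_-(\kappa)$, then $\psi>0$ on $[0,\infty)$. If $\kappa>1/\sqrt2$ and $\tau\eta_-(\kappa)<1$, then $\psi(\nu)<0$ for some $\nu>0$.*

*Proof.* Put $u=p^2$, so that $\tau p\nu=\sqrt{u(u-1)}$. Let $E(u)>0$ be the numerator in (5).

For the first claim, note that $\psi(0)=(1-\kappa^2)^2>0$. If $\psi(\nu)\le0$ for some $\nu>0$, then $1<u\le\kappa^2/(1-\kappa^2)$ and $p\nu\ge E(u)$. This forces $\kappa>1/\sqrt2$ and $\eta=p\nu/\sqrt{u(u-1)}\ge\eta_-(\kappa)$.

For the second claim, let $u_0$ attain the minimum in (5), and choose $\nu>0$ with $p\nu=E(u_0)$. Then $\sqrt{u(u-1)}=\tau E(u_0)<\sqrt{u_0(u_0-1)}$. Hence $u<u_0$ and $\psi(\nu)=(1-\kappa^2)(u-u_0)<0$. ∎

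We use the strict bounded real lemma [20]. It states that if $\mathsf A$ is Hurwitz and $\sup_{\nu\in\mathbb R}\|\mathsf C(i\nu I-\mathsf A)^{-1}\mathsf B\|<1$, then there is $\mathsf Q\succ0$ such that
$$2x^\top\mathsf Q(\mathsf Ax+\mathsf Bu)+\|\mathsf Cx\|^2-\|u\|^2$$
is negative definite in $(x,u)$.

Let $\tau=1/\eta$, and consider the stable system with scalar states $e,w$ and inputs $u_1,u_2$:
$$\dot e=-e+u_1-u_2,\qquad\dot w=\eta(-e-w+u_1).\tag{11}$$
For $d>0$, its transfer matrix from $(u_1,du_2)$ to $(e,dw)$ is
$$G(i\nu)=\frac1{1+i\nu}\begin{pmatrix}1&-1/d\\ \dfrac{i\nu d}{1+i\nu\tau}&\dfrac1{1+i\nu\tau}\end{pmatrix}.$$
Using $\det(I-\kappa^2G^*G)=1-\kappa^2\|G\|_F^2+\kappa^4|\det G|^2$, we obtain
$$\Psi_d:=(1+\nu^2)p^2\det(I-\kappa^2G^*G)=\psi(\nu)-\kappa^2(p/d-d\nu)^2 .$$
The terms in $p\nu$ cancel, so $\Psi_d$ is a convex quadratic in $\nu^2$.

Since $\psi'(0)<0$ and $\psi\to\infty$, the minimum of $\psi$ on $[0,\infty)$ is attained at some $\nu_*>0$. Choose $d^2=p(\nu_*)/\nu_*$. Then $\Psi_d$ is stationary at $\nu_*^2$. Convexity and Lemma 4 give $\Psi_d\ge\psi(\nu_*)>0$ for all $\nu$.

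Thus the Hermitian matrix $I-\kappa^2G^*G$ is never singular. It tends to $I$ as $|\nu|\to\infty$, so $\sup_\nu\kappa\|G(i\nu)\|<1$. The bounded real lemma provides $\mathsf Q\succ0$ and $c>0$ such that, along (11),
$$2(e,w)\,\mathsf Q\,(\dot e,\dot w)^\top\le-c(e^2+w^2)+(u_1^2-\kappa^2e^2)+d^2(u_2^2-\kappa^2w^2).\tag{12}$$

Return to (2), and define the vectors $e=C^{1/2}(\theta-\theta^*)$ and $w=C^{1/2}\omega$. By (3), they satisfy (11) with both right sides multiplied by $C$, where
$$u_1=C^{1/2}(\mathcal T(\theta)-\theta^*),\qquad u_2=(C^{1/2}MC^{-1/2})^\top w .$$
Assumption 4 gives $\|u_1\|\le\kappa\|e\|$ and $\|u_2\|\le\kappa\|w\|$. Take
$$V=\mathsf Q_{11}e^\top C^{-1}e+2\mathsf Q_{12}e^\top C^{-1}w+\mathsf Q_{22}w^\top C^{-1}w .$$
The factors $C^{-1}$ and $C$ cancel in $\dot V$. Summing (12) over coordinates gives $\dot V\le-c(\|e\|^2+\|w\|^2)$, which proves the lemma. ∎

## Appendix B. Analysis Inside the Window

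Identify $\mathbb R^6$ with $\mathbb C^3$, using the inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ on each block. Write $\theta=(x,y,q)$ and $\omega=(\omega_x,\omega_y,\omega_q)$. Let $h(t)=t/(1+e^{-\sigma t})$, the softmax value of two actions with values $0$ and $t$.

The proof has three parts: a smooth counterexample, its approximation by softmax values, and a realization by an MDP.

**Lemma 5** (proof in Section B-A). *Let $\kappa>1/\sqrt2$, $0<\rho<\kappa^2$, and $\tau_0\ge0$ with $\tau_0\eta_-(\kappa)<1$. There are a smooth compactly supported map $F_0:\mathbb C^3\to\mathbb C^3$ with Lipschitz constant less than $\kappa$, numbers $\Lambda_x\in(0,1]$ and $d>0$, and a compact set $\mathcal K$ with the following property. For every smooth $F$ sufficiently $C^1$-close to $F_0$ on the $\theta$-projection of $\mathcal K$:*

1. *For all $\eta>0$ with $|1/\eta-\tau_0|<d$, the set $\mathcal K$ is a trapping region, with inner points, for (3) with $\Lambda=\operatorname{diag}(\Lambda_x,1,\rho/\eta)$.*
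2. *The $x$-component of $(I-\nabla F(\theta))^\top(F(\theta)-\theta)$ does not vanish on $\mathcal K$.*

**Lemma 6** (proof in Section B-B). *For every even $g\in C_c^\infty(\mathbb R^N)$ and every $\varepsilon>0$, there is a finite sum $\tilde g(\theta)=\sum_jc_jh(v_j^\top\theta)$ with $\sup_{\mathbb R^N}\|\nabla g-\nabla\tilde g\|\le\varepsilon$.*

**Lemma 7** (proof in Section B-C). *Let $F(\theta)=\bar\theta+\sum_jc_jh(v_j^\top\theta)$ be a finite sum with $\bar\theta,c_j,v_j\in\mathbb R^N$ and $\sum_j\|v_j\|^2\le1$. There is a finite two-action MDP with the softmax target policy such that $\mathcal T=F$ and $C=c_*I$ for some $c_*>0$. It has $|r|\le1$, $\|\phi\|\le1$ and a fully supported behavior policy, and it satisfies Assumption 3.*

*Proof of Theorem 2.* Put $\rho=\kappa^2-\Delta$, fix $\tau_0\in[0,1/(\eta_-(\kappa)+\Delta)]$, and apply Lemma 5. Choose a closed ball $\mathcal B$, centered at zero, that contains the support of $F_0$ and the $\theta$-projection of $\mathcal K$. For a point $\theta^\circ\notin\mathcal B$, the map
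$$g(\theta)=F_0(\theta-\theta^\circ)+F_0(-\theta-\theta^\circ)$$
is even and vanishes at zero. Its two terms have disjoint supports, so its Lipschitz constant is less than $\kappa$.

Apply Lemma 6 to each coordinate, with a small $\varepsilon$, to obtain $\tilde g$. Since $\tilde g(0)=g(0)=0$, we can ensure that:

- $\tilde g$ has Lipschitz constant less than $\kappa$;
- $\|\tilde g(\theta)\|\le\frac12\|\theta\|+\mathcal O(1)$;
- $\tilde g(\cdot+\theta^\circ)$ is close enough to $F_0$ on $\mathcal B$ for Lemma 5 to apply.

For $D>0$, let $F(\theta)=D(\theta^\circ+\tilde g(\theta/D))$. The map $(\theta,\omega)\mapsto D(\theta+\theta^\circ,\omega)$ carries (3) for $\tilde g(\cdot+\theta^\circ)$ to (3) for $F$. Both conclusions of Lemma 5 therefore hold for $F$ on the image of $\mathcal K$. For large $D$, Lemma 7 realizes $F$ by an MDP.

Finitely many of the intervals $|\tau-\tau_0|<d$ cover $[0,1/(\eta_-(\kappa)+\Delta)]$. Let $\chi_0$ be the largest value of $\max\{1,\rho/\Delta\}/\Lambda_x$ among the corresponding constructions.

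Given $\eta$ and $\chi$ as in the theorem, select a construction whose interval contains $1/\eta$. Replace its features $\phi$ by $S\phi$, where $S=(\Lambda/\|\Lambda\|)^{1/2}$. The new problem has
$$C=c_*S^2,\qquad\mathcal T(\theta)=S^{-1}F(S\theta),\qquad J(\theta)=c_*\|F(S\theta)-S\theta\|^2 .$$
Assumption 4 follows from the Lipschitz and growth bounds on $\tilde g$. If $\rho/\eta$ is the smallest entry of $\Lambda$, the condition number of $C$ is $\eta/\rho\le\chi$. Otherwise it is at most $\chi_0$, because $\eta\ge\Delta$.

Up to a rescaling of time, the mean dynamics in the variables $(S\theta,S\omega)$ are (3) with this $F$ and $\Lambda$. They therefore have a trapping region with inner points. The $x$-entry of $S$ is at least $\chi_0^{-1/2}$. By part 2 of Lemma 5 and compactness, $\|\nabla J\|\ge c_0$ on the region, where $c_0>0$ does not depend on $\eta$ or $\chi$. Part 1 of Lemma 1 now gives (8). ∎

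### A. Proof of Lemma 5

**Step 1: a rotating solution.** We find $\nu>0$ and $L,L_1\in\mathbb C$, with $|L|,|L_1|<\min\{\kappa,1\}$, such that
$$f=L-1,\qquad w_0=\frac f{1+i\nu\tau_0},\qquad f-\bar L_1w_0=i\nu .\tag{13}$$
Taking $u=\kappa^2/(1-\kappa^2)$ in (5) shows that $\eta_-(\kappa)\to0$ as $\kappa\uparrow1$. For this step we may therefore decrease $\kappa$ and assume $\kappa<1$.

Take $\nu$ from Lemma 4 with $\tau=\tau_0$, and put $j=1-\kappa^2$. Equation (13) says that $\bar L_1=(1+i\nu\tau_0)(1-i\nu/f)$. As $L$ ranges over $|L|<\kappa$, the number $1-i\nu/f$ ranges over the open disc with center $1+i\nu/j$ and radius $\kappa\nu/j$. This disc contains a point of modulus less than $\kappa/p$ exactly when
$$p^2(j^2+\nu^2)-\kappa^2(p\nu+j)^2<0 .$$
The left side equals $j\psi(\nu)$, which is negative. This gives $L$ and $L_1$.

**Step 2: the map.** For every $\varepsilon>0$ there is a smooth compactly supported function $\zeta_\varepsilon$ with values in $[0,1]$, equal to one near zero, such that $\|v\|\,\|\nabla\zeta_\varepsilon(v)\|\le\varepsilon$. One may take a slowly varying function of $\log\|v\|$. These properties are preserved by dilation. We call such a function a slow cutoff.

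Multiply
$$(L_1-L)\xi+\frac{|\xi|^2}{2\bar w_0}\tag{14}$$
by a slow cutoff supported in $|\xi|\le\varepsilon<1$, and call the result $\mathcal R(\xi)$. As real linear maps,
$$L+\nabla\mathcal R=(1-\zeta_\varepsilon)L+\zeta_\varepsilon L_1+\mathcal O(\varepsilon).$$
Fix $\varepsilon$ so that $\kappa_0:=\sup\|L+\nabla\mathcal R\|<\min\{\kappa,1\}$.

Choose $b\in(\sqrt\rho,\kappa)$ and put $\Omega=\sqrt{\rho(b^2-\rho)}$. For a constant $A$ and an integer $n$, both chosen below, write
$$Y=ny,\qquad U=nq,\qquad e^{i\varphi}=y/|y|,\qquad\xi=\operatorname{Log}\big(x^{n^3}e^{-i\varphi}\big),\qquad\Lambda_x=\frac\Omega{\nu n^3}.$$
Let $\zeta(x,Y,U)\in[0,1]$ be smooth, compactly supported in $\{Y\ne0\}$, and equal to one on $\{|x|\le2,\ \frac12\le|Y|\le2,\ |U|\le1\}$. Define
$$F_0(x,y,q)=\left(Lx+\zeta x\Big[\frac{A\big((|Y|-1)^2+|U|^2\big)}{2\bar w_0n^2}+\frac{\mathcal R(\xi)}{n^3}\Big],\ 0,\ by\right).\tag{15}$$
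Here $\mathcal R(\xi)$ is set to zero where the principal logarithm is undefined. The map is smooth because $\mathcal R$ is supported in $|\xi|<1$.

For fixed $A$, its derivative is uniformly within $\mathcal O(1/n)$ of
$$(dx,dy,dq)\mapsto\big(L\,dx+\zeta x\,\nabla\mathcal R(\xi)[dx/x],\ 0,\ b\,dy\big).$$
The first component has norm at most $\kappa_0|dx|$, since $L+\zeta\nabla\mathcal R$ is a convex combination of $L$ and $L+\nabla\mathcal R$. Hence (15) has Lipschitz constant less than $\kappa$ for large $n$.

Outside a compact set, (15) is linear. Once $n$ is fixed, multiply it by a sufficiently slow cutoff that equals one on a large ball. This makes it compactly supported and keeps its Lipschitz constant below $\kappa$. It changes nothing in the region considered next.

**Step 3: the dynamics.** Define
$$\hat x=xe^{-\xi/n^3},\qquad w=\omega_x/\hat x,\qquad Z=n\omega_qe^{-i\varphi},\qquad m=\operatorname{Re}(w/w_0).$$
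Then $\hat x^{n^3}=e^{i\varphi}$, so $|\hat x|=1$ and $\dot{\hat x}=i\dot\varphi\hat x/n^3$.

The planar system
$$\dot Z=\rho(b-Z)+ibZ\operatorname{Im}Z\tag{16}$$
has the equilibrium $Z_0=(\rho-i\Omega)/b$. Its Jacobian there is $\begin{pmatrix}-\rho&2\Omega\\-\Omega&0\end{pmatrix}$, which is Hurwitz. Let $\|Z-Z_0\|_*^2$ be a strict quadratic Lyapunov function for this linearization.

For $0<d_0<d_1<d_2<d_3<\frac12$, let $\mathcal K$ be the compact set defined by
$$\begin{gathered}|\xi|\le d_3,\qquad|w-w_0|\le d_2,\qquad\|Z-Z_0\|_*\le d_1,\\ \big||Y|-1\big|\le d_0,\qquad|U|\le d_0,\qquad|n\omega_y|\le3 .\end{gathered}\tag{17}$$
The functions $V_j$ are the squared ratios of the left sides to the right sides. The point $\theta=(1,1/n,0)$, $\omega=(w_0,0,Z_0/n)$ is inner. Fix $d_3$ so that $\mathcal R$ equals (14) near $|\xi|\le d_3$. Require $d_2\le|w_0|/2$, so that $m\ge\frac12$.

Below, $o(1)$ tends to zero as $n\to\infty$ with $A$ fixed, uniformly on $\mathcal K$ and for $|1/\eta-\tau_0|<1$. On $\mathcal K$ we have $\zeta=1$ and $x=\hat x+o(1)$, and the $x$-component of $F_0(\theta)-\theta$ is $f\hat x+o(1)$. Differentiating $\Phi=\langle\omega,F_0(\theta)\rangle$ gives
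$$\begin{aligned}\nabla_x\Phi&=\hat x(\bar L_1w+m\xi)+o(1),\\ n\nabla_y\Phi&=\big(mA(|Y|-1)+bZ\big)e^{i\varphi}+o(1),\\ n\nabla_q\Phi&=mAU+o(1).\end{aligned}$$
In the second line, the term containing $\mathcal R$ contributes only $\mathcal O(1/n)$, because $\|\nabla_y\varphi\|=\mathcal O(n)$.

Since $\nabla F_0^\top\omega=\nabla_\theta\Phi$, substitution into (3) yields
$$\begin{aligned}
\dot\varphi&=-b\operatorname{Im}Z/|Y|+o(1),\\
\tfrac d{dt}|Y|&=-|Y|-mA(|Y|-1)-b\operatorname{Re}Z+o(1),\\
(\eta/\rho)\,\dot U&=bY-U-mAU+o(1),\\
\dot Z&=\rho\big(b|Y|-Ue^{-i\varphi}-Z\big)-i\dot\varphi Z,\\
\dot w/(\eta\Lambda_x)&=f-w-i\nu\dot\varphi w/(\eta\Omega)+o(1),\\
\dot\xi&=(\Omega/\nu)\big(f-\bar L_1w-m\xi\big)-i\dot\varphi+o(1),\\
n\dot\omega_y/\eta&=-Y-n\omega_y .
\end{aligned}\tag{18}$$

**Step 4: the region is trapping.** Set $d=d_1$, and suppose $|1/\eta-\tau_0|<d$. In this step the constants in $\mathcal O(\cdot)$ do not depend on $d_0,d_1,d_2,A,n$ or $\eta$. On $\mathcal K$ we have $\dot\varphi=\Omega+\mathcal O(d_1)+o(1)$. By (13) and (18),
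$$\begin{aligned}\dot\xi&=-(\Omega/\nu)m\xi+\mathcal O(d_2)+o(1),\\ \dot w/(\eta\Lambda_x)&=-(1+i\nu\tau_0)(w-w_0)+\mathcal O(d_1)+o(1).\end{aligned}$$
Also, $\dot Z$ differs from the right side of (16) by $\mathcal O(d_0)+o(1)$.

Ignoring the $o(1)$ terms for the moment, choose the constants in the following order.

1. Take $d_2$ small relative to $d_3$. Then $|\xi|$ strictly decreases on its face of (17).
2. Take $d_1$ small relative to $d_2$. Then $|w-w_0|$ strictly decreases on its face. Also make $d_1$ small enough that (16) points strictly inward on $\|Z-Z_0\|_*=d_1$.
3. Take $d_0$ small relative to $d_1$. Then $\|Z-Z_0\|_*$ strictly decreases on its face.
4. Take $Ad_0$ large. The terms containing $mA$ then dominate on the faces $\big||Y|-1\big|=d_0$ and $|U|=d_0$, and they point inward.

The field points inward on the last face because $|Y|<3$. Finally, take $n$ large enough that the $o(1)$ terms preserve these strict inequalities, the bound in Step 2 holds, and $\Lambda_x\le1$.

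**Step 5: perturbation.** With $n$ fixed, replace $F_0$ by $F$. Each right side in (18) changes by at most a constant times their $C^1$-distance. The constant does not depend on $\eta$, because the $\eta$-dependent rates have been moved to the left sides and $1/\eta$ is bounded. This proves part 1.

On $\mathcal K$, only the first component of $F_0$ depends on $x$. Its derivative in $x$ has norm at most $\kappa_0+o(1)<1$, and its residual has modulus $|f|+o(1)>0$. This proves part 2 for $F_0$ when $n$ is large. By compactness it persists for nearby $F$. ∎

### B. Proof of Lemma 6

Let $\varsigma$ be the derivative of $h(t)+h(-t)=t\tanh(\sigma t/2)$. It is odd, it tends to $\pm1$ exponentially at $\pm\infty$, and $\varsigma'$ is integrable.

*One dimension.* We claim that every odd continuous function vanishing at infinity is a uniform limit of linear combinations of the functions $\varsigma(a\,\cdot)$, $a>0$.

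By the substitution $t=e^u$, it suffices to show that the translates of $k(u)=\varsigma(2e^u)-\varsigma(e^u)$ span a dense subspace of $C_0(\mathbb R)$. The function $k$ is nonzero and decays exponentially at both ends. Its Fourier transform is therefore real analytic with isolated zeros. If a finite measure annihilates all translates of $k$, its Fourier transform vanishes off a discrete set, and hence everywhere by continuity. The measure is then zero, and the claim follows from the Hahn–Banach theorem.

*Decomposition into directions.* Write $g(\theta)=\int\hat g(v)\cos(v^\top\theta)\,dv$ with $\hat g$ a real Schwartz function. Let $e$ be uniform on the unit sphere. Polar coordinates give
$$\nabla g(\theta)=\mathbb E\big[e\,f_e(e^\top\theta)\big],\qquad f_e(t)=-|\mathbb S^{N-1}|\int_0^\infty r^N\hat g(re)\sin(rt)\,dr .$$
Each $f_e$ is odd and vanishes at infinity, and $e\mapsto f_e$ is continuous in the uniform norm. Partition the sphere into finitely many small cells and apply the claim on each. Then $\nabla g$ is uniformly within $\varepsilon/2$ of a finite linear combination of terms
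$$\mathbb E\big[e\,\mathbf 1_{e\in B}\,\varsigma(ae^\top\theta)\big],\tag{19}$$
where $B$ is a cell.

*Discretization.* The Vapnik–Chervonenkis theorem [21] states that empirical frequencies of i.i.d. samples converge uniformly over a class of sets of finite VC dimension. This applies to half-spaces intersected with a fixed measurable set. Approximating $e$ uniformly by simple functions, we see that empirical averages of $e\mathbf 1_{e\in B}\mathbf 1\{ae^\top\theta>u\}$ converge uniformly in $(\theta,u)$. Since
$$\varsigma(t)=-1+\int\varsigma'(u)\mathbf 1\{t>u\}\,du,$$
the empirical averages for (19) converge uniformly in $\theta\in\mathbb R^N$. Finally, $e\,\varsigma(ae^\top\theta)$ is the gradient of $(h(ae^\top\theta)+h(-ae^\top\theta))/a$. A sufficiently accurate finite sample gives $\tilde g$. ∎

### C. Proof of Lemma 7

By adding terms with $c_j=0$, we may assume $\sum_jv_jv_j^\top=I$. By adding one term with $v_j=0$, we may assume $\sum_jc_j=0$. Neither addition changes $F$. Let $\ell$ be the resulting number of terms, and let $\varepsilon>0$ be small.

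The MDP has $2N$ *source* states $(i,\pm)$, $\ell$ *probe* states $j$, and actions $\{0,1\}$. Transitions do not depend on the action.

- At source $(i,\pm)$, both actions have feature $\pm\varepsilon e_i$, where $e_i$ is the $i$th basis vector, and reward $\pm2\varepsilon\bar\theta_i$. With probability $\frac12$ the next state is a uniformly random source. Probe $j$ is next with probability $(1\pm4\ell\varepsilon c_{j,i}/\gamma)/(2\ell)$.
- At probe $j$, action $0$ has feature $0$ and action $1$ has feature $v_j$. The reward is zero, and the next state is a uniformly random source.

The behavior policy takes action $1$ with probability $2\ell\varepsilon^2/N$ in every state. For small $\varepsilon$, all these probabilities lie in $(0,1)$, rewards and features are bounded by one, and the chain is irreducible and aperiodic.

The stationary mass is $1/(3N)$ at each source and $1/(3\ell)$ at each probe. Sources and probes each contribute $\frac{2\varepsilon^2}{3N}I$ to $C$, so $C=c_*I$ with $c_*=4\varepsilon^2/(3N)$.

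At probe $j$ we have $\bar V_j(\theta)=h(v_j^\top\theta)$, while $\bar V$ averages to zero over the sources. Pairing $(i,+)$ with $(i,-)$ gives
$$\mathbb E_\mu\big[(r+\gamma\bar V_{S'}(\theta))\phi_{S,A}\big]=\frac{4\varepsilon^2}{3N}\Big(\bar\theta+\sum_jc_jh(v_j^\top\theta)\Big)=c_*F(\theta).$$
Hence $\mathcal T=F$. ∎
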